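# An Elementary Approach to Bousquet's Relative Deviation Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Bousquet (2003), which bounds the relative deviations of a class of non-negative losses in terms of a fixed point of its local complexity. Talagrand's inequality is replaced by a direct martingale estimate, and the peeling sum by one integral. The resulting bound is slightly stronger than the original.

*Key words and phrases:* Statistical learning theory, relative deviations, martingales, local Rademacher averages.

## 1. Introduction

A bounded non-negative loss with small expectation has small variance. The empirical error of a good predictor is therefore more reliable than that of a bad one, and it is natural to measure the gap between expected and empirical error in units of the square root of the expected error. Bousquet (2003, Theorem 5.1) bounded this relative deviation uniformly over a class of functions, in terms of a single number called the complexity radius.

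Most of the difficulty of his proof lies in a quoted result, his sharp form (Bousquet (2002)) of the concentration inequality of Talagrand (1996). That result requires the tensorization of entropy, a modified logarithmic Sobolev inequality and the solution of a differential inequality.

We would like to show that the theorem needs none of these. It only asks how far the empirical error can fall *below* the expected error. If the loss on one observation is erased, the largest such shortfall can only grow. It grows by at most the loss, on that observation, of a function chosen from the *other* observations. By independence, this increment has a small second moment, whatever the size of the class. A martingale argument of the kind used for the bounded differences inequality (McDiarmid (1989)) then gives the required concentration, with the right constant.

Section 2 fixes the notation and Section 3 states the concentration inequality. Section 4 reviews earlier work, and Section 5 states and discusses the main result. Its whole proof consists of Appendix A and Lemma B.1, and uses only Jensen's inequality, Markov's inequality and Fubini's theorem.

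## 2. Preliminaries

### 2.1 *Notation and definitions*

The observations $T_i=(X_i,Y_i)$, $i=1,\dots,n$, are independent with common law $P$. We write
$$
Pf=\int f\,dP,\qquad P_nf=\frac1n\sum_{i=1}^n f(T_i),\qquad R_nf=\frac1n\sum_{i=1}^n\sigma_if(T_i),
$$
where the $\sigma_i$ are independent uniform signs, independent of the sample. Conditional expectation given $T_1,\dots,T_k$ is denoted by $\mathbb E_k$, so that $\mathbb E_0=\mathbb E$.

Classes of functions are non-empty and consist of measurable functions. We take them to be countable, as does the concentration inequality behind the original proof. Remark B.1 removes this convention.

For a class $\mathcal F$ of non-negative functions, put
$$
V=\sup_{f\in\mathcal F}\frac{Pf-P_nf}{\sqrt{Pf}},\qquad W(r)=\sup_{f\in\mathcal F:\,Pf\le r}|Pf-P_nf|.
$$
The ratio is read as $0$ when $Pf=0$, and an empty supremum is $0$.

### 2.2 *The complexity radius*

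We work under Bousquet's hypothesis.

**(H)** Every $f\in\mathcal F$ takes values in $[0,b]$, and $\mathbb E[W(r)]\le\phi(r)$ for all $r>0$. Here $\phi$ is non-negative and non-decreasing, and $\phi(r)/\sqrt r$ is non-increasing.

The *complexity radius* $r^*$ is the largest solution of $\phi(r)=r$. It is understood to be positive, since its logarithm enters the bounds. For $r\ge r^*$ we have $\phi(r)/\sqrt r\le\phi(r^*)/\sqrt{r^*}=\sqrt{r^*}$, and so
$$
\mathbb E[W(r)]\le\sqrt{r^*r}\qquad\text{for all } r\ge r^*. \tag{2.1}
$$
Nothing else about $\phi$ will be used.

## 3. A concentration inequality for non-negative classes

### 3.1 *Result*

THEOREM 3.1. *Let $v>0$, let $\mathcal H$ be a class of non-negative functions with $P(h^2)\le v$ for all $h\in\mathcal H$, and let $Z=\sup_{h\in\mathcal H}(Ph-P_nh)$. For every $\varepsilon>0$,*
$$
\mathbb P\left[Z>\mathbb E[Z]+\sqrt{\frac{2v\varepsilon}{n}}\right]\le e^{-\varepsilon}.
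$$

The proof is in Appendix A. The functions need not be bounded. Note that $Z$ is integrable, because $Ph-P_nh\le Z\le\sqrt v$ for any fixed $h\in\mathcal H$.

### 3.2 *Consequence*

Under (H), associate with each $f\in\mathcal F$ the function $h=f/\sqrt{Pf}$, or $h=0$ if $Pf=0$. These functions are non-negative, and $f^2\le bf$ gives $P(h^2)\le b$. The corresponding supremum $Z$ is $V$. Hence, with probability at least $1-e^{-\varepsilon}$,
$$
V\le\mathbb E[V]+\sqrt{\frac{2b\varepsilon}{n}}. \tag{3.1}
$$

## 4. Previous work

### 4.1 *Relative deviation bounds*

Theorem 5.1 of Bousquet (2003) asserts that under (H), for every $\varepsilon>0$, with probability at least $1-e^{-\varepsilon}$,
$$
V\le\inf_{\alpha>0}\left((1+\alpha)A+\sqrt{\frac{2b\varepsilon}{n}}+\frac{(3+\alpha)\varepsilon\sqrt b}{3\alpha n}\right),
\qquad A=\sqrt{r^*}\left(1+\frac e2\log\frac{eb}{r^*}\right). \tag{4.1}
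$$
The condition $r^*\le b$ is implicit there (see Subsection 5.2). The proof applies the inequality of Bousquet (2002) to the functions $f/\sqrt{Pf}$, and bounds $\mathbb E[V]$ by the peeling method of Massart (2000). We keep this reweighting, and our Lemma B.1 is a continuous form of this peeling.

The same concentration inequality underlies later treatments of localization, from Bartlett *et al.* (2005) to van der Laan (2026). Panchenko (2003) gave an easier proof of Talagrand's inequality, but it relies on concentration on the discrete cube and loses the sharp constants. Elementary proofs of relative deviation bounds are known when complexity is measured by shatter coefficients (Anthony and Shawe-Taylor (1993), Portier (2026)). They count patterns on a double sample, about which (H) says nothing.

### 4.2 *One-sided concentration*

For a single function, Theorem 3.1 is the inequality of Maurer (2003), who also treated martingales. Step 2 of our proof is his computation.

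Comparing a supremum with its leave-one-out version is a standard device, used in particular by Bousquet (2002). Marchina (2019, 2021) studied suprema of empirical processes, including those with heavy tails on one side, by combining a martingale decomposition with comparison inequalities. His work is the closest to ours in method.

Related bounds also come from functional inequalities. The exponential Efron–Stein inequality of Boucheron *et al.* (2003) gives Theorem 3.1 with $4v$ in place of $2v$, which misses the constant in (4.1). Samson (2007) obtained sharp deviation bounds for suprema from infimum-convolution inequalities. Eshima *et al.* (2026) proved a one-sided McDiarmid-type inequality for heavy tails by tensorizing the reverse Kullback–Leibler divergence.

Theorem 3.1 belongs to this family, and we claim no priority for its statement. Our contribution is its direct proof, and the observation that it supplies all the concentration that (4.1) requires.

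## 5. Main result

### 5.1 *Statement*

THEOREM 5.1. *Assume* (H) *and $r^*\le b$. For every $\varepsilon>0$, with probability at least $1-e^{-\varepsilon}$, all $f\in\mathcal F$ satisfy*
$$
\frac{Pf-P_nf}{\sqrt{Pf}}\le\sqrt{r^*}\left(2+\frac12\log\frac b{r^*}\right)+\sqrt{\frac{2b\varepsilon}{n}}. \tag{5.1}
$$
*On the same event,* (4.1) *holds.*

Thus the factor $1+\alpha$ and the last term of (4.1) can both be dropped. An error bound in terms of local Rademacher averages follows.

COROLLARY 5.1. *Assume* (H), *with the condition $\mathbb E[W(r)]\le\phi(r)$ replaced by*
$$
2\,\mathbb E\left[\sup_{f\in\mathcal F:\,Pf\le r}|R_nf|\right]\le\phi(r),
$$
*and let $r^*\le b$. For every $\varepsilon>0$, with probability at least $1-e^{-\varepsilon}$, all $f\in\mathcal F$ satisfy*
$$
Pf\le\inf_{\alpha>0}\left[(1+\alpha)P_nf+\left(1+\frac1{4\alpha}\right)\left(\frac{r^*}{2}\Big(4+\log\frac b{r^*}\Big)^2+\frac{4b\varepsilon}{n}\right)\right].
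$$

### 5.2 *Discussion*

*The condition $r^*\le b$ loses nothing.* Suppose that $r^*>b$. If $A\ge\sqrt b$, then (4.1) holds trivially, because $V\le\sqrt b$.

If $A<\sqrt b$, then (4.1) is false in general. Let $P$ be uniform on $[0,1]$. Let $\mathcal F$ consist of the functions $b\mathbf 1_B$, where $B$ is a finite union of intervals with rational endpoints and $P(B)\ge1/2$. Then $|Pf-P_nf|\le Pf\le\sqrt{bPf}$, so (H) holds for every $n$ with $\phi(r)=\sqrt{r^*r}$. Every sample is avoided by sets $B$ of measure arbitrarily close to $1$, so $V=\sqrt b$. But for fixed $\varepsilon$ and $\alpha=n^{-1/2}$, the expression minimized in (4.1) tends to $A<\sqrt b$ as $n\to\infty$.

We therefore obtain (4.1) for every value of $r^*/b$ at which it is true.

*The constants in the corollary.* Put $L=\log(b/r^*)$. Bousquet's Corollary 5.1 has $31r^*L^2+50b\varepsilon/n$ in place of our last factor. Ours is smaller when $L\ge1$. When $1/5\le L\le1$, his bound is trivial, since $31r^*L^2=31bL^2e^{-L}\ge b$.

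Some change to his expression is necessary near $L=0$. The class above, divided by $8$, satisfies the Rademacher condition with $\phi(r)=\sqrt{br}$, for which $L=0$. Yet it always contains a function with $P_nf=0$ and $Pf\ge b/16$.

### 5.3 *Sketch of the proof*

The usual leave-one-out comparison removes the centered term $Ph-h(T_k)$ from the empirical process. We remove only $h(T_k)$ and leave $Ph$ intact. The increment then has a fixed sign and is dominated by a function selected independently of $T_k$. The inequality $e^{-u}\le1-u+u^2/2$, valid for $u\ge0$, turns its second moment into an exponential bound for the $k$-th martingale difference. This gives (3.1).

To bound $\mathbb E[V]$, we write $1/\sqrt{Pf}$ as an integral over the radii $r\ge Pf$ and apply (2.1) under the integral sign.

## 6. Conclusion

Bousquet's relative deviation bound follows, with better constants, from one martingale estimate and one integral. The argument depends on the sign of the losses and on the direction of the deviation. It does not replace Talagrand's inequality for $P_nf-Pf$, or for signed classes such as excess losses.

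## Appendix

### A. The concentration inequality

PROOF OF THEOREM 3.1. Suppose first that $\mathcal H$ is finite.

*1. Erasing one loss.* For $k=1,\dots,n$, let
$$
Z_k=\max_{h\in\mathcal H}\Big(Ph-\frac1n\sum_{i\ne k}h(T_i)\Big),\qquad U_k=Z_k-Z,
$$
and let $h_k$ be the first maximizer in a fixed enumeration of $\mathcal H$. Neither $Z_k$ nor $h_k$ depends on $T_k$.

Non-negativity of the functions gives $Z\le Z_k$, and taking $h=h_k$ in the definition of $Z$ gives $Z\ge Z_k-h_k(T_k)/n$. Thus $0\le U_k\le h_k(T_k)/n$. Integrating first over $T_k$, with the other observations fixed, we get
$$
U_k\ge0,\qquad \mathbb E_{k-1}[U_k^2]\le\frac v{n^2}. \tag{A.1}
$$

*2. The martingale.* Let $D_k=\mathbb E_k[Z]-\mathbb E_{k-1}[Z]$ and $m_k=\mathbb E_{k-1}[U_k]$. By independence, $\mathbb E_k[Z_k]=\mathbb E_{k-1}[Z_k]$, so $D_k=m_k-\mathbb E_k[U_k]$. For $\lambda>0$,
$$
\begin{aligned}
\mathbb E_{k-1}\big[e^{\lambda D_k}\big]
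&\le e^{\lambda m_k}\,\mathbb E_{k-1}\big[e^{-\lambda U_k}\big] &&\text{(Jensen's inequality)}\\
&\le e^{\lambda m_k}\Big(1-\lambda m_k+\frac{\lambda^2v}{2n^2}\Big) &&\text{(by (A.1) and } e^{-u}\le1-u+u^2/2)\\
&\le e^{\lambda^2v/(2n^2)} &&\text{(since } 1+x\le e^x).
\end{aligned}
$$
As $Z-\mathbb E[Z]=D_1+\dots+D_n$, successive conditioning gives $\mathbb E[e^{\lambda(Z-\mathbb E[Z])}]\le e^{\lambda^2v/(2n)}$. Take $t=\sqrt{2v\varepsilon/n}$ and $\lambda=nt/v$. By Markov's inequality,
$$
\mathbb P\big[Z>\mathbb E[Z]+t\big]\le e^{-\lambda t+\lambda^2v/(2n)}=e^{-\varepsilon}.
$$

*3. Countable classes.* Let $Z^{(j)}$ be the maximum over the first $j$ functions of $\mathcal H$. Since $\mathbb E[Z^{(j)}]\le\mathbb E[Z]$, each event $\{Z^{(j)}>\mathbb E[Z]+t\}$ has probability at most $e^{-\varepsilon}$. These events increase to $\{Z>\mathbb E[Z]+t\}$. □

### B. Proofs

LEMMA B.1. *Under* (H), *if $r^*\le b$, then*
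$$
\mathbb E[V]\le\sqrt{r^*}\left(2+\frac12\log\frac b{r^*}\right).
$$

PROOF. If $Pf\le r^*$, then $(Pf-P_nf)/\sqrt{Pf}\le\sqrt{r^*}$, because $P_nf\ge0$. If $Pf>r^*$, we use $Pf-P_nf\le W(r)$ for all $r\ge Pf$ to get
$$
\frac{Pf-P_nf}{\sqrt{Pf}}
=(Pf-P_nf)\left(\frac1{\sqrt b}+\frac12\int_{Pf}^b\frac{dr}{r^{3/2}}\right)
\le\frac{W(b)}{\sqrt b}+\frac12\int_{r^*}^b\frac{W(r)}{r^{3/2}}\,dr.
$$
Both bounds are non-negative and free of $f$, so $V$ is at most their sum. By Fubini's theorem and (2.1),
$$
\mathbb E[V]\le\sqrt{r^*}+\sqrt{r^*}+\frac{\sqrt{r^*}}2\int_{r^*}^b\frac{dr}r,
$$
which is the claim. □

PROOF OF THEOREM 5.1. Inserting Lemma B.1 into (3.1) gives (5.1). With $L=\log(b/r^*)\ge0$,
$$
\sqrt{r^*}\Big(2+\frac L2\Big)\le\sqrt{r^*}\Big(1+\frac e2(1+L)\Big)=A.
$$
So the right-hand side of (5.1) is at most the expression minimized in (4.1), for every $\alpha>0$. □

PROOF OF COROLLARY 5.1. The symmetrization inequality (van der Vaart and Wellner (1996), Lemma 2.3.1) states that
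$$
\mathbb E\Big[\sup_{f\in\mathcal G}|Pf-P_nf|\Big]\le2\,\mathbb E\Big[\sup_{f\in\mathcal G}|R_nf|\Big]
$$
for any class $\mathcal G$ of integrable functions. Hence (H) holds.

Let $\rho$ be the right-hand side of (5.1). On the event of Theorem 5.1, every $f\in\mathcal F$ satisfies $Pf\le P_nf+\rho\sqrt{Pf}$. This forces $\sqrt{Pf}\le\sqrt{P_nf}+\rho$, and therefore, for all $\alpha>0$,
$$
Pf\le P_nf+\rho\sqrt{P_nf}+\rho^2\le(1+\alpha)P_nf+\Big(1+\frac1{4\alpha}\Big)\rho^2.
$$
Finally, $(x+y)^2\le2x^2+2y^2$ gives $\rho^2\le r^*(4+L)^2/2+4b\varepsilon/n$. □

*Remark* B.1. Theorem 5.1 also holds for uncountable classes, provided that $V$ and the $W(r)$ are measurable. Two changes suffice.

In Appendix A, define $Z_k$ with a supremum, and use in its place the essential supremum $Z_k'$ of $Z$ over the $k$-th observation. This variable is measurable by Fubini's theorem, does not depend on $T_k$, and satisfies $Z\le Z_k'\le Z_k$ almost surely. Fix the other observations and choose $h$ within $\eta$ of the supremum $Z_k$. Then $Z_k'-Z\le\eta+h(T_k)/n$. Squaring, integrating over $T_k$ and letting $\eta\to0$ gives (A.1) for $U_k=Z_k'-Z$, and Step 2 is unchanged.

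In Lemma B.1, replace the non-decreasing function $W$ by its right-continuous version, which is jointly measurable, dominates $W$ and still satisfies (2.1).
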